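# A grid sees a smaller cube: exact asymptotics of sampled RKHS norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for kernel interpolation require the reproducing kernel Hilbert space (RKHS) norm of the target, while samples reveal only the norm of the interpolant. We determine the leading term of the difference for Matérn kernels of any smoothness on a cube of any dimension. For a sufficiently smooth target, the norm measured on a grid of spacing $h$ equals the exact norm on the cube $[\beta h,1-\beta h]^n$, up to $O(h^{1+\gamma})$ with $\gamma>0$. The constant $\beta$ is explicit and depends only on the smoothness of the kernel and the dimension. This explains the empirical extrapolation law in the approximate model predictive control algorithm ALKIA-X. It also identifies the threshold at which such an extrapolation becomes an upper bound.

## I. Introduction

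Kernel interpolation can replace an expensive model predictive control (MPC) law by an explicit function with a certified error, provided that the RKHS norm of the law is known. The algorithm ALKIA-X of Tokmak, Fiedler, Zeilinger, Trimpe, and Köhler [1] estimates this norm from data. It computes the norm of the interpolant on two grids in a cube and fits the curve $\Gamma e^{-\tau/N}$, where $N$ is the number of points per axis. It then takes $\Gamma$ as an upper bound. The curve was chosen empirically.

Neither the dimension nor the smoothness of the kernel appears in the power $1/N$, although both govern the usual convergence rates. We ask whether this law is correct and, if so, what $\tau$ measures.

The law is correct to first order, for a geometric reason. Although the grid contains points on the boundary, it measures the norm of a smaller cube, whose faces have moved inward by $\beta$ grid spacings. Hence $\tau$ is $\beta$ times the relative rate at which the norm decreases when the faces move inward.

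*Related work.* Estimating an RKHS norm from the growth of interpolant norms was proposed in [2] and automated in [1]. The closest result is due to Wenzel, Tokmak, and Fiedler [3]. Using superconvergence theory [4], [5], they characterize the convergence exponent, up to an arbitrarily small loss, through Mercer power spaces. They then fit a power law with a free exponent and mostly observe values near one. An extra half order of convergence for smooth targets, which corresponds to this value, is known for surface splines [6], [7]. These results concern rates. Justifying an extrapolation requires a leading coefficient and a smaller remainder.

Exact constants are classical for Markov-type kernels in one dimension [8]. They are also known for predicting integrals of random fields from lattice data [9]. There the functional to be approximated has a prescribed density, whereas ours is defined implicitly and is in general singular along the boundary. We are not aware of an earlier expansion of the sampled Matérn norm of a general smooth function on a cube of dimension $n\ge2$.

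Several of our tools have precedents. Wiener–Hopf factorization is used for interpolation on half-space lattices in [10], and support-preserving order reductions are standard [11]. For elliptic differential operators, exponents at Lipschitz corners are known to be strictly better than the critical value [12]. Our Proposition 1 plays this role for operators of any real order above $n$. Replacing a discrete problem by a continuous one with a shifted boundary is familiar from corrected diffusion approximations [13].

*Contribution.* We prove the following.

- (R1) The sampled norm has a first-order expansion with an explicit universal constant and a power-saving remainder, under a sharp Sobolev condition (Theorem 1).
- (R2) The function-dependent factor in the leading term is positive for generic targets, including all nonzero affine ones (Proposition 4).
- (R3) The extrapolation of [1] cancels the leading term. Any fixed larger exponent gives valid upper bounds for smooth targets on small sub-domains (Corollaries 1 and 2).

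*Outline.* Section II sets up the problem. Section III shows that the edges of the cube are negligible, and Section IV computes the contribution of the faces. Section V treats the extrapolation, Section VI gives examples, and Section VII concludes.

*Notation.* We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The $L^2$ norm is $\|\cdot\|_2$, and $H^r$ is the Sobolev space, on the whole space unless indicated. A function of $\xi$ also denotes its Fourier multiplier. Complex powers are principal.

Constants in $\lesssim$ may depend on the kernel, the dimension, Sobolev indices, and fixed cutoffs. The exponent $M\ge1$ has the same dependence and may grow from line to line. For $n=1$, functions on $\mathbb R^{n-1}$ are numbers.

## II. Problem Setting and Preliminaries

### A. Problem setting

**Assumption 1.** The kernel is $k(x,y)=(2\pi)^{-n}\int w(\xi)e^{i\xi\cdot(x-y)}d\xi$, where $w$ is continuous, even, and positive, and
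$$w(\xi)=c\,\langle\xi\rangle^{-2s}\big(1+O(\langle\xi\rangle^{-1})\big),\qquad c>0,\quad s>n/2 .$$

This assumption holds throughout. Every Matérn kernel of smoothness $\nu>0$ satisfies it with $s=\nu+n/2$. In the proofs we normalize $c=1$.

Let $Q=[0,1]^n$ and $Q_t=[t,1-t]^n$. For $1/h\in\mathbb N$, let $X_h=Q\cap h\mathbb Z^n$. The RKHS on $\mathbb R^n$ is $H^s$ with $\|u\|_k^2=(2\pi)^{-n}\int|\hat u|^2/w$. The RKHS norm on a closed set $A\subseteq Q$ is
$$\|f\|_A=\min\{\|u\|_k:\ u=f\text{ on }A\}.$$
In particular, $\|f\|_{X_h}$ is the computable norm of the interpolant. We seek the asymptotics of $\|f\|_Q^2-\|f\|_{X_h}^2$ for $f\in H^\sigma(Q)$, where $\sigma>s+\frac12$ is fixed.

The answer involves the periodic functions
$$Z(\theta)=\sum_{m\in\mathbb Z^n}|\theta e_1+2\pi m|^{-2s},\qquad \rho(\theta)=|2\sin(\theta/2)|^{2s}Z(\theta),$$
and the constant
$$\beta=\frac{s-1}2+\frac1{4\pi}\int_0^\pi\frac{\log\rho(\theta)}{\sin^2(\theta/2)}\,d\theta. \tag{1}$$

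### B. Preliminaries on the dual problem

Let $K$ be the multiplier $w$, and equip $H^{-s}$ with the norm $\|\mu\|_*=\|K\mu\|_k$. Distances below refer to this norm. Let $V(A)$ be the closed span of the Dirac masses $\delta_x$, $x\in A$. Then $K^{-1}v\perp V(A)$ if and only if $v$ vanishes on $A$.

We use three standard facts about Sobolev spaces (see, e.g., [11], [14]).

- If $A$ is a cube or an orthant and $r\in\mathbb R$, then $C_c^\infty(\operatorname{int}A)$ is dense in the elements of $H^r$ supported in $A$.
- The indicator of an orthant is a bounded multiplier on $H^r$ for $0\le r<\frac12$.
- For $0<\eta<\frac12$, a function in $H^{1/2+\eta}$ has traces in $H^\eta$ on the hyperplanes $x_j=t$. These traces are $\eta$-Hölder in $t$ with values in $L^2$.

By the first fact, $V(Q)$ consists of all elements of $H^{-s}$ supported in $Q$. Each $f\in H^s(Q)$ has a unique *representer* $\mu_f\in V(Q)$ with $K\mu_f=f$ on $Q$. Projecting $\mu_f$ onto $V(A)$ and applying $K$ gives the minimal extension from $A$. Therefore
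$$\|f\|_Q^2-\|f\|_A^2=\operatorname{dist}(\mu_f,V(A))^2. \tag{2}$$

We measure remainders in the norm
$$[\mu]_h^2=\int(h^{-2}+|\xi|^2)^{-s}|\hat\mu|^2d\xi .$$

**Lemma 1.** *Let $\chi\in C_c^\infty$ and let $h$ be sufficiently small.*

1. *$\|(K\chi-\chi K)\mu\|_{H^{r+2s+1}}\lesssim\|\chi\|_{H^M}\|\mu\|_{H^r}$ for $r\in\{-s,-s-1\}$.*
2. *$[\chi\mu]_h\lesssim\|\chi\|_{H^M}[\mu]_h$.*
3. *$\operatorname{dist}(\mu,V(A))\lesssim[\mu]_h$ for $\mu\in V(Q)$ and $A\in\{X_h,Q_h\}$.*

Appendix A contains the proof.

## III. Boundary Layers of the Representer

### A. Main idea

Even for smooth $f$, the representer is in general singular on $\partial Q$. We show that its dominant part has a fixed profile normal to each face, multiplied by a density on that face.

The difficulty lies at the edges and vertices. Coercivity alone gives less than half a derivative of additional regularity, and we need more than half. We obtain it by dividing the gain between two coordinate directions.

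### B. Regularity in an orthant

Let $\mathbb O=[0,\infty)^n$, and let $P$ be multiplication by its indicator. Define
$$W(\xi)=\Big(\sum_{j=1}^n(1+i\xi_j)^{1/2}\Big)^{-2s},\qquad S=\frac{w}{|W|^2}.$$
If all $\operatorname{Im}\xi_j\le0$, every summand has argument in $(-\pi/4,\pi/4)$. Thus $|W|\asymp\langle\xi\rangle^{-s}$, and $W^{\pm1}$ are holomorphic with polynomial growth in this tube.

By the Paley–Wiener theorem, both multipliers preserve support in $\mathbb O$. Hence $W$ maps the elements of $H^{-s}$ supported in $\mathbb O$ isomorphically onto $L^2(\mathbb O)$. Moreover, $0<S_0\le S\le S_1$ for some constants $S_0,S_1$. If $\xi'$ denotes $\xi$ without its $j$th coordinate, then
$$|(1+i\xi_j)^sW(\xi)-1|\lesssim\min\{1,\langle\xi'\rangle/\langle\xi_j\rangle\}^{1/2}. \tag{3}$$

**Proposition 1.** *The following holds for all sufficiently small $\eta>0$. Let $\mu\in H^{-s}$ be supported in $\mathbb O$, and suppose that $K\mu=u$ on $\mathbb O$ with $u\in H^{s+1/2+\eta}$. Then*
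$$W\mu=PG\quad\text{for some }G\text{ with}\quad\|G\|_{H^{1/2+\eta}}\lesssim\|u\|_{H^{s+1/2+\eta}}.$$
*In addition,*
$$(\langle\xi_j\rangle\langle\xi_l\rangle)^{1/4+\eta/2}\langle\xi\rangle^{-s}\hat\mu\in L^2\qquad(j\ne l). \tag{4}$$

*Proof.* Put $g=W\mu$ and $u_1=\overline W^{-1}u\in H^{1/2+\eta}$. Testing $K\mu-u$ against $W^{-1}\phi$ for $\phi\in L^2(\mathbb O)$ gives
$$PSg=Pu_1. \tag{5}$$
Since $S\ge S_0$, this equation has a unique solution in $L^2(\mathbb O)$, and $\|g\|_2\lesssim\|u_1\|_2$. It also gives
$$g=PG,\qquad G=u_1-(S-1)g.$$
For $n=1$ we have $S-1=O(\langle\xi\rangle^{-1})$, which finishes the proof. For $n\ge2$, we invert an auxiliary operator, deduce (4), and then estimate $G$.

*Part I: The critical operator.* Let $L_\alpha=(1+i\xi_1)^\alpha(1+i\xi_2)^\alpha$, and consider
$$T_\alpha=P\,(S\overline L_\alpha/L_\alpha)\quad\text{on }L^2(\mathbb O).$$
Set $\vartheta_j=\arctan\xi_j$ and $\varphi=(\vartheta_1+\vartheta_2)/2$. Then $\overline L_\alpha/L_\alpha=e^{-4i\alpha\varphi}$. We show that $T=T_{1/4}$ is invertible.

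Take $y\in L^2(\mathbb O)$ with $\|y\|_2=1$. Since $0\le\cos\varphi\le1$,
$$S_0\|(\cos\varphi)y\|_2^2\le\operatorname{Re}\langle Ty,y\rangle\le\|Ty\|_2. \tag{6}$$
For $j=1,2$, we also have
$$|e^{-i\varphi}-e^{-i\vartheta_j}|\le\tfrac12|\vartheta_1-\vartheta_2|\le\tfrac\pi2-|\varphi|\le\tfrac\pi2\cos\varphi .$$

The multiplier $e^{-i\vartheta_j}$ acts only in $x_j$, so it preserves the support conditions in all other variables. Compare $\tilde y=e^{-i\varphi}y$ with $e^{-i\vartheta_2}y$ on $\{x_1<0\}$, and with $e^{-i\vartheta_1}y$ on $\{x_2<0\}$. Since $\tilde y$ vanishes where $x_l<0$ for some $l\ge3$, this gives
$$\|(1-P)\tilde y\|_2\le\pi\|(\cos\varphi)y\|_2.$$
Together with (6), we obtain
$$S_0\le\langle S\tilde y,\tilde y\rangle=\langle Ty,P\tilde y\rangle+\langle S\tilde y,(1-P)\tilde y\rangle\le\|Ty\|_2+\pi S_1\big(\|Ty\|_2/S_0\big)^{1/2}.$$
Thus $T$ is bounded below. Reversing the signs of the angles proves the same for $T^*$, so $T$ is invertible.

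*Part II: Mixed regularity.* We have $\|T_\alpha-T\|\le2\pi S_1|\alpha-\frac14|$. Hence $T_\alpha$ is invertible for $\alpha=\frac14+\frac\eta2<\frac12$ when $\eta$ is small. As $|L_\alpha|\le\langle\xi\rangle^{1/2+\eta}$, we can solve
$$T_\alpha y=P\overline L_\alpha u_1,\qquad\|y\|_2\lesssim\|u_1\|_{H^{1/2+\eta}}.$$
The multiplier $L_\alpha^{-1}$ preserves $L^2(\mathbb O)$, so $P\overline L_\alpha^{-1}P=P\overline L_\alpha^{-1}$. Applying this operator shows that $L_\alpha^{-1}y$ solves (5). Therefore $L_\alpha g=y$. The same argument applies to every pair of coordinates, which proves (4) with a norm bound.

*Part III: Estimate of $G$.* Let $|\xi_j|\ge|\xi_l|$ be the two largest coordinates of $\xi$ in modulus. Assumption 1 and (3) give $|S-1|\lesssim(\langle\xi_l\rangle/\langle\xi_j\rangle)^{1/2}$. Since $\alpha<\frac12$,
$$\langle\xi\rangle^{2\alpha}|S-1|\lesssim(\langle\xi_j\rangle\langle\xi_l\rangle)^\alpha .$$
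Part II therefore bounds $(S-1)g$ in $H^{2\alpha}=H^{1/2+\eta}$. ∎

We now fix such an $\eta$ with $\eta<\min\{\frac12,\,s-\frac12,\,\sigma-s-\frac12\}$.

### C. Decomposition into face layers

Symmetries of the cube preserve $X_h$, $Q_h$, and Assumption 1. For each face $F$, we may thus use coordinates $(x_1,x')$ in which $F=\{0\}\times[0,1]^{n-1}$.

Let $\zeta$ be the distribution on $\mathbb R$ with $\hat\zeta(\xi_1)=(i\xi_1)^{s-1}$. It is supported in $[0,\infty)$. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$. For $0<\ell\le\frac14$, put $\psi_\ell=\psi(\cdot/\ell)$ and define the *face layer*
$$\Lambda_Fb=(\psi_\ell\zeta)(x_1)\,b(x').$$
Its normal profile satisfies
$$\widehat{\psi_\ell\zeta}(\xi_1)=(1+i\xi_1)^{s-1}+O(\ell^{-M}\langle\xi_1\rangle^{s-2}). \tag{7}$$
To see this, write the left side as $\frac1{2\pi}\int\hat\psi_\ell(t)\hat\zeta(\xi_1-t)\,dt$. For $|\xi_1|\ge2$, use the mean value theorem on $|t|\le|\xi_1|/2$. Elsewhere, use the rapid decay of $\hat\psi$ and the local integrability of $\hat\zeta$.

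Call $b$ *$\ell$-regular* if it is supported in $[\ell,1-\ell]^{n-1}$ and $\|b\|_{H^r}\lesssim\ell^{-r}$ for each $r\ge0$.

**Proposition 2.** *There are bounded linear maps $f\mapsto b_F$ from $H^\sigma(Q)$ to $L^2(F)$ with the following property. If $\|f\|_{H^\sigma(Q)}\le1$ and $0<\ell\le\frac14$, there are $\ell$-regular functions $b_F^\ell$ such that $\|b_F^\ell-b_F\|_2\lesssim\ell^\eta$ and, for $0<h\le1$,*
$$\Big[\mu_f-\sum_F\Lambda_Fb_F^\ell\Big]_h\lesssim h^{1/2}(\ell^\eta+\ell^{-M}h^\eta). \tag{8}$$

*Proof.* We work at each vertex and then add the results.

*Part I: Localization.* Take a smooth partition of unity near $Q$ with one function $\chi$ for each vertex. In coordinates centered at that vertex, we require $\operatorname{supp}\chi\subset(-1,\frac23)^n$. Put $\mu=\chi\mu_f$, and extend $f$ boundedly to $H^\sigma$. On $\mathbb O$,
$$K\mu=\chi f+(K\chi-\chi K)\mu_f .$$
Lemma 1 and Proposition 1 give $W\mu=PG$, where $G$ depends linearly on $f$ and $\|G\|_{H^{1/2+\eta}}\lesssim1$.

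Let $b_j$ be the trace of $G$ on $x_j=0$, multiplied by the indicator of $[0,\infty)^{n-1}$. Then $\|b_j\|_{H^\eta}\lesssim1$. Convolve it with a mollifier of scale $\ell$ supported in $[\ell,2\ell]^{n-1}$. The result $b_j^\ell$ is supported in $[\ell,\infty)^{n-1}$ and satisfies
$$\|b_j^\ell-b_j\|_2\lesssim\ell^\eta,\qquad\|b_j^\ell\|_{H^r}\lesssim\ell^{-r}.$$

*Part II: Removing the traces.* Let $\Lambda_j=(\psi_\ell\zeta)(x_j)b_j^\ell$. By (3) and (7), the Fourier transform of $W\Lambda_j-P(e^{-|x_j|}b_j^\ell)$ is
$$O\big(\ell^{-M}\langle\xi_j\rangle^{-3/2}\langle\xi'\rangle^{1/2}|\hat b_j^\ell(\xi')|\big).$$
Hence, with $\tilde G=G-\sum_je^{-|x_j|}b_j^\ell$,
$$\tilde g:=W\Big(\mu-\sum_j\Lambda_j\Big)=P\tilde G+G_0,\qquad\|\tilde G\|_{H^{1/2+\eta}}+\|G_0\|_{H^{1/2+\eta}}\lesssim\ell^{-M}.$$

The trace of $\tilde G$ on the $j$th face of $\mathbb O$ is $b_j-b_j^\ell$, because $b_l^\ell$ vanishes near that face for $l\ne j$. By Hölder continuity of the traces, the $L^2$ norm of $\tilde G$ on $\mathbb O\cap\{x_j<t\}$ is $O(t^{1/2}\ell^\eta+\ell^{-M}t^{1/2+\eta})$. It follows that
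$$\|\tilde g-\tilde g(\cdot-te_j)\|_2\lesssim t^{1/2}\ell^\eta+\ell^{-M}t^{1/2+\eta}.$$
Squaring, averaging over $0<t<2/N$, and using Plancherel's theorem gives
$$\int_{|\xi|>N}|\hat{\tilde g}|^2\lesssim\ell^{2\eta}N^{-1}+\ell^{-M}N^{-1-2\eta}\qquad(N\ge1).$$
On the other hand,
$$\Big[\mu-\sum_j\Lambda_j\Big]_h^2\lesssim\int\min\{1,h\langle\xi\rangle\}^{2s}|\hat{\tilde g}|^2 .$$
Since $2s>1+2\eta$, summation over dyadic shells bounds this by a constant times $h\ell^{2\eta}+\ell^{-M}h^{1+2\eta}$.

*Part III: Assembly.* Multiply by $\prod_j\phi(x_j)$, where $\phi\in C_c^\infty(-2,\frac34)$ equals one on $[-1,\frac23]$. This leaves $\mu$ unchanged and preserves the estimate by Lemma 1. It replaces each density by its product with a fixed cutoff, so the new $b_j^\ell$ is $\ell$-regular. Finally, add the densities belonging to the vertices of each face. ∎

We define the continuous nonnegative quadratic form
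$$B(f)=\sum_F\|b_F\|_2^2 .$$
Theorem 1 will show that it is independent of the choices made.

## IV. Expansion of the Sampled Norm

### A. Main idea

By (2) and Proposition 2, it remains to approximate face layers by elements of $V(A)$. At scale $h$, the density is nearly constant and only the tail $|\xi|^{-2s}$ of $w$ matters. We solve the resulting half-space problem for $A=X_h$ and $A=Q_h$ together. Both answers contain the same factor $B(f)$, so their ratio is universal.

### B. Approximation of one face layer

For $|y|<1$, define the outer function
$$\rho_+(y)=\exp\Big(\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{it}+y}{e^{it}-y}\log\rho(t)\,dt\Big),$$
and set
$$a(\theta)=\frac{(1-e^{-i\theta})^{s-1}}{\rho_+(e^{-i\theta})}=\sum_{j\ge0}a_je^{-ij\theta}.$$
For $\theta\in\mathbb R$ and $m\in\mathbb Z^{n-1}$, put $z=|(\theta,2\pi m)|$ and
$$D_m(\theta)=\begin{cases}1_{m=0}\,(i\theta)^{s-1}-a(\theta),&A=X_h,\\[2pt] 1_{m=0}\,(i\theta)^{s-1}(1-e^{-i\theta}),&A=Q_h,\end{cases}\qquad q_m=z^{-s}D_m .$$
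For such families, write $\|q\|_\sharp^2=\frac1{2\pi}\sum_m\int_{\mathbb R}|q_m|^2d\theta$. Let $\beta_A=\beta$ for $A=X_h$, and let $\beta_A=1$ for $A=Q_h$.

**Lemma 2.** *The function $\rho_+$ is $C^1$ and zero-free on the closed unit disc. It has real Taylor coefficients, $\rho_+(1)=1$, and $|\rho_+(e^{i\theta})|^2=\rho(\theta)$. Moreover, $\|q\|_\sharp^2=\beta_A$. We have $\beta>0$ unless $n=s=1$, in which case $\beta=0$.*

In particular, $(a_j)$ is square summable. To compare the model with the actual problem, take $|\omega|\le h^{-1/2}$ and set $\xi=(\theta/h,\ \omega+2\pi m/h)$. Define
$$J=h^{-s}z^sw(\xi)^{1/2},\qquad\tilde D_m(\theta)=\frac1{2\pi}\int\hat\psi_\ell(t)D_m(\theta-ht)\,dt,$$
$$Y(\theta)=\Big(\frac{1-e^{i\theta}}{1+\sqrt h-e^{i\theta}}\Big)^{\lceil s\rceil+1}.$$

**Lemma 3.** *Uniformly for $0<h\le\ell\le\frac14$ and $|\omega|\le h^{-1/2}$,*
$$\|Jz^{-s}\tilde D-q\|_\sharp+\|Yq/J-q\|_\sharp+\|\langle\xi\rangle^{-1}q\|_\sharp\lesssim\ell^{-M}h^{\eta/2}.$$

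These lemmas are proved in Appendices B and C.

**Proposition 3.** *Let $b$ be $\ell$-regular, $0<h\le\ell\le\frac14$, and $A\in\{X_h,Q_h\}$. There exist $R\in H^{-s}$ supported in $[0,\ell/2]\times[\ell,1-\ell]^{n-1}$, and $v\in H^s$ vanishing on $A$, such that $\Lambda_Fb-R\in V(A)$ and*
$$\Big|\|R\|_*-\sqrt{\beta_Ah}\,\|b\|_2\Big|+\|KR-v\|_k+\|R\|_{H^{-s-1}}\lesssim\ell^{-M}h^{(1+\eta)/2}. \tag{9}$$

*Proof.* We construct an approximation with residual $R$. The function $v$ will certify that this approximation is nearly optimal.

*Part I: The residual.* Let $R=R[b]=\Lambda_Fb-\mu_h$, where
$$\mu_h=\begin{cases}h^{n-s}\displaystyle\sum_{j\ge0,\ j'\in\mathbb Z^{n-1}}a_j\,\psi_\ell(hj)\,b(hj')\,\delta_{(hj,hj')},&A=X_h,\\[6pt] \psi_\ell(x_1)\,\zeta(x_1-h)\,b(x'),&A=Q_h.\end{cases}$$
Then $\mu_h\in V(A)$, and $R$ has the stated support.

For an arbitrary density $\tilde b\in H^n$, the same formulas give
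$$\|R[\tilde b]\|_*\lesssim\ell^{-M}h^{-s}\|\tilde b\|_{H^n}.$$
For the terms containing $\zeta$, this follows as in (7). For the lattice term, use Cauchy–Schwarz, the square summability of $(a_j)$, and the bounds
$$\sum_{x\in h\mathbb Z^n}|u(x)|^2\lesssim h^{-n}\|u\|_{H^s}^2,\qquad\sum_{j'}|\tilde b(hj')|^2\lesssim h^{1-n}\|\tilde b\|_{H^n}^2.$$
Both follow from Sobolev embedding on unit cubes.

Let $b^\flat$ be the Fourier truncation of $b$ to $|\omega|\le h^{-1/2}$. Regularity of $b$ gives $\|b-b^\flat\|_{H^n}\lesssim\ell^{-M}h^{s+1}$. It therefore suffices to prove (9) for $b^\flat$ and $R^\flat=R[b^\flat]$.

*Part II: The estimates.* By Poisson summation, $\hat R^\flat$ is supported on the disjoint strips $\xi=(\theta/h,\omega+2\pi m/h)$, $|\omega|\le h^{-1/2}$. There,
$$w^{1/2}\hat R^\flat=h\,\hat b(\omega)\,Jz^{-s}\tilde D_m(\theta).$$
Define $\hat v$ to be zero off these strips and, on them, by
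$$w^{-1/2}\hat v=h\,\hat b(\omega)\,Yq_m/J,\qquad\text{that is,}\qquad\hat v=h^{1+s}\,\hat b(\omega)\,Yz^{-2s}D_m .$$
On the same strips,
$$(2\pi)^{-n}\int|h\,\hat b(\omega)q_m(\theta)|^2d\xi=h\|b^\flat\|_2^2\,\|q\|_\sharp^2 .$$
Lemmas 2 and 3 now give $v\in H^s$ and all three estimates in (9).

*Part III: The zeros of $v$.* For real $\theta\neq0$,
$$|\theta|^{-2s}(i\theta)^{s-1}=-(-i\theta)^{-s-1},$$
and the right side is holomorphic for $\operatorname{Im}\theta>0$.

If $A=Q_h$, then
$$e^{i\theta}Y|\theta|^{-2s}D_0=Y\,(1-e^{i\theta})(-i\theta)^{-s-1}$$
belongs to the Hardy space of the upper half-plane. Thus $v$ is supported in $x_1\le h$. By continuity, it vanishes on $Q_h$.

If $A=X_h$, Fourier inversion and periodization show that $v(hj,hj')$ is a multiple of $\int_{-\pi}^\pi e^{ij\theta}YU\,d\theta$, where
$$U=-Za-\sum_{l\in\mathbb Z}\big(-i(\theta+2\pi l)\big)^{-s-1}.$$
Lemma 2 gives $Z|a|^2=|1-e^{i\theta}|^{-2}$, and hence
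$$-Za=e^{i\theta}\rho_+(e^{i\theta})(1-e^{i\theta})^{-s-1}.$$
So $YU$ is periodic, bounded, and holomorphic in the upper half-plane, and tends to zero as $\operatorname{Im}\theta\to\infty$. Its Fourier series contains only $e^{il\theta}$ with $l\ge1$. The integral therefore vanishes for every $j\ge0$. ∎

### C. Leading term and uniform remainder

**Theorem 1.** *Let Assumption 1 hold and let $\sigma>s+\frac12$. There are $\gamma\in(0,1)$ and $C>0$ such that, for all $f\in H^\sigma(Q)$, $1/h\in\mathbb N$, and $0\le t<\frac12$,*
$$\Big|\|f\|_Q^2-\|f\|_{X_h}^2-\beta B(f)\,h\Big|\le Ch^{1+\gamma}\|f\|_{H^\sigma(Q)}^2, \tag{10}$$
$$\Big|\|f\|_Q^2-\|f\|_{Q_t}^2-B(f)\,t\Big|\le Ct^{1+\gamma}\|f\|_{H^\sigma(Q)}^2, \tag{11}$$
*with $\beta$ given by (1). In particular, $B(f)=-\frac d{dt}\|f\|_{Q_t}^2\big|_{t=0^+}$ and, as $h\to0$,*
$$\|f\|_{X_h}^2=\|f\|_{[\beta h,\,1-\beta h]^n}^2+O\big(h^{1+\gamma}\|f\|_{H^\sigma(Q)}^2\big).$$

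*Proof.* Normalize $\|f\|_{H^\sigma(Q)}=1$ and let $A\in\{X_h,Q_h\}$. In the second case, $1/h$ need not be an integer. It suffices to consider small $h$. Apply Proposition 3 to each $b_F^\ell$, and put $R=\sum_FR_F$ and $v=\sum_Fv_F$.

*Part I: Reduction to $R$.* Since $K^{-1}v\perp V(A)$,
$$\big|\operatorname{dist}(R,V(A))-\|R\|_*\big|\le2\|KR-v\|_k .$$
The remainder in (8) lies in $V(Q)$. Lemma 1 and (9) therefore give
$$\operatorname{dist}(\mu_f,V(A))=\|R\|_*+O\big(h^{1/2}(\ell^\eta+\ell^{-M}h^{\eta/2})\big).$$

*Part II: Different faces.* For $F\ne F'$, the supports of $R_F$ and $R_{F'}$ are at least $\ell/2$ apart. Choose $\chi$ equal to one near the first support and zero near the second, with all required derivatives bounded by powers of $1/\ell$. Lemma 1 and (9) give
$$|\langle KR_F,R_{F'}\rangle|=|\langle(K\chi-\chi K)R_F,R_{F'}\rangle|\lesssim\ell^{-M}\|R_F\|_{H^{-s-1}}\|R_{F'}\|_*\lesssim\ell^{-M}h^{1+\eta/2}.$$

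*Part III: Choice of $\ell$.* Combining these estimates with (9) and $\|b_F^\ell-b_F\|_2\lesssim\ell^\eta$ yields
$$\operatorname{dist}(\mu_f,V(A))^2=\beta_AB(f)\,h+O\big(h(\ell^\eta+\ell^{-M}h^{\eta/2})\big).$$
Take $\ell=h^{\eta/(4M)}$ and use (2). This proves both claims with $\gamma=\eta^2/(4M)$. ∎

**Remark 1 (The Sobolev condition is sharp).** No estimate of the form (10) holds for $s\le\sigma\le s+\frac12$. For even $1/h$, take $f=h^\sigma\sin(\pi x_1/h)$. Then $\|f\|_{H^\sigma(Q)}\lesssim1$ and $\|f\|_Q^2\asymp h^{2(\sigma-s)}\ge h$. However, $f$ vanishes on $X_h$ and $X_{2h}$. Applying (10) at both spacings and eliminating $B(f)$ would give $\|f\|_Q^2=O(h^{1+\gamma})$.

## V. Norm Extrapolation in ALKIA-X

We first check that $B$ is positive for the functions that matter on small sub-domains.

**Proposition 4.** *Let $f\in C^\infty(Q)$ be nonzero. Then $B(f)>0$ in each of the following cases:*

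1. *The derivative $\partial_yf$ is constant for some direction $y\ne0$. This includes all affine functions.*
2. *$\partial_j\partial_lf=0$ for some $j\ne l$.*

*In particular, $\{B=0\}$ is a proper closed subspace of $H^\sigma(Q)$.*

*Proof.* We show that $B(f)=0$ would allow us to differentiate the representer.

*Part I: Uniqueness.* Let $0<r<\frac12$. Suppose that $\mu\in H^{-s-r}$ is supported in $Q$ and that $K\mu=0$ in its interior. We claim that $\mu=0$.

For $\phi\in C_c^\infty$, the localized pieces of $\mu_\phi$ have the form $W^{-1}PG$ with $G\in H^{1/2+\eta}$. Thus $\mu_\phi\in H^{-s+r}$. The density fact in Section II-B, applied first to $\mu$ and then to $\mu_\phi$, gives
$$\langle\mu,\phi\rangle=\langle\mu,K\mu_\phi\rangle=\langle K\mu,\mu_\phi\rangle=0.$$

*Part II: Differentiation.* Suppose that $B(f)=0$. Then $\|b_F^\ell\|_2\lesssim\ell^\eta$. By (7), $[\Lambda_Fb_F^\ell]_h$ is bounded by the right side of (8), and hence so is $[\mu_f]_h$.

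Taking $\ell$ to be a small power of $h$ gives $[\mu_f]_h\lesssim h^{1/2+2\eta'}$ for some small $\eta'>0$. Summation over dyadic shells shows that $\mu_f\in H^{-s+1/2+\eta'}$. Applying Part I to $\partial_y\mu_f-\mu_{\partial_yf}$, we obtain
$$\partial_y\mu_f=\mu_{\partial_yf}\qquad\text{for all }y. \tag{12}$$

*Part III: The two cases.* If $\partial_yf=c$, testing (12) against a function equal to one near $Q$ gives $0=c\|1\|_Q^2$. Thus $\partial_y\mu_f=0$. Since $\mu_f$ has compact support, it vanishes, which is a contradiction.

In the second case, apply (4) to the localized representers of $\partial_jf$ and $\partial_lf$. Use (12) and the inequality
$$|\xi_j\xi_l|\le\max\{|\xi_j|,|\xi_l|\}\,(\langle\xi_j\rangle\langle\xi_l\rangle)^{1/4+\eta/2}\langle\xi\rangle^{1/2-\eta}.$$
This gives $\partial_j\partial_l\mu_f\in H^{-s-1/2+\eta}$. By Part I, this distribution vanishes. Again $\mu_f=0$, a contradiction. ∎

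For $h=2^{-p}$, an exponent $\lambda$, and an offset $\epsilon_0\ge0$, define
$$\Gamma_p(f;\lambda,\epsilon_0)=(\|f\|_{X_h}+\epsilon_0)\left(\frac{\|f\|_{X_{h/2}}+\epsilon_0}{\|f\|_{X_h}+\epsilon_0}\right)^\lambda .$$
ALKIA-X uses $\lambda=2+2^{-p}$ and $\epsilon_0=\epsilon/2^{\lambda+1}$, where $\epsilon$ is the requested accuracy [1, Section IV-B].

**Corollary 1.** *Let $0\ne f\in H^\sigma(Q)$ and define*
$$\tau(f)=\frac{\beta B(f)}{2\|f\|_Q^2}=-\beta\,\frac d{dt}\log\|f\|_{Q_t}\Big|_{t=0^+}.$$
*As $h=2^{-p}\to0$,*
$$\|f\|_{X_h}=\|f\|_Q\exp\Big(-\frac{\tau(f)}{1+2^p}+O(h^{1+\gamma})\Big), \tag{13}$$
$$\log\frac{\Gamma_p(f;\lambda,0)}{\|f\|_Q}=\frac{\lambda-2}2\,\tau(f)\,h+O(h^{1+\gamma}). \tag{14}$$
*The estimates are uniform when $\lambda$ and $\|f\|_{H^\sigma(Q)}/\|f\|_Q$ are bounded.*

*Proof.* Take logarithms in (10), at spacings $h$ and $h/2$, and use $(1+2^p)^{-1}=h+O(h^2)$. ∎

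Equation (13) is the law postulated in [1]. By (14), the exponent used there removes the first-order error. If $\tau(f)>0$ and the offset is zero, every fixed $\lambda>2$ eventually gives an upper bound, and every fixed $\lambda<2$ eventually fails to do so.

Uniformity lets us choose one grid level for all small sub-domains. Consider a sub-cube with center $x_a$ and side $\ell_a$. ALKIA-X rescales the kernel by $\ell_a$ and subtracts the sample mean. This is equivalent to working on $Q$ with
$$\tilde f_a(y)=f\big(x_a+\ell_a(y-\tfrac12\mathbf 1)\big)-\bar f_a,$$
where $\bar f_a$ makes the mean on $X_{2^{-p}}$ zero.

**Corollary 2.** *Suppose that $(n,s)\ne(1,1)$. Fix $\lambda>2$ and an integer $\sigma>s+\frac12$. There are $p_0$ and $c_0>0$, depending only on $k,n,\lambda,\sigma$, such that*
$$\Gamma_p(\tilde f_a;\lambda,\epsilon/2^{\lambda+1})\ge\|\tilde f_a\|_Q$$
*for all $p\ge p_0$, $\epsilon>0$, $f\in C^\sigma(Q)$, and all sub-cubes with $\ell_a^2\|f\|_{C^\sigma}\le c_0\epsilon$.*

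*Proof.* We may assume that $f\ne0$. Let $L(y)=\ell_a\nabla f(x_a)\cdot(y-\frac12\mathbf 1)$. Its grid mean vanishes, so Taylor's theorem gives
$$\|\tilde f_a-L\|_{H^\sigma(Q)}\lesssim\ell_a^2\|f\|_{C^\sigma}.$$
By Proposition 4, $B$ is positive definite on the finite-dimensional space of affine functions. Hence there is $c_1>0$ such that $\ell_a\|f\|_{C^\sigma}\le c_1|\nabla f(x_a)|$ implies
$$\tau(\tilde f_a)\gtrsim1,\qquad\|\tilde f_a\|_{H^\sigma(Q)}\lesssim\|\tilde f_a\|_Q .$$

In this case, (14) proves the claim with zero offset for a uniform $p_0$. Enlarge $p_0$ so that the ratio of the two sampled norms is at most $\lambda/(\lambda-1)$. Differentiating $\log\Gamma_p$ then shows that $\Gamma_p$ is nondecreasing in the offset.

In the remaining case, $\|\tilde f_a\|_Q\lesssim\ell_a^2\|f\|_{C^\sigma}\le c_0\epsilon$. For small $c_0$, the norm is at most the offset, which is at most $\Gamma_p$. ∎

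With this change of exponent, the norm bound assumed in [1, Assumption 5] thus holds for smooth targets on sub-domains of side up to order $\sqrt\epsilon$. The offset alone would cover only sides of order $\epsilon$.

## VI. Examples

### A. Values of the constant

For $n=1$ and $\nu=\frac32$, we have $\rho(\theta)=1-\frac23\sin^2(\theta/2)$, and (1) gives $\beta=1/(2\sqrt3)$. For $n=2$, numerical quadrature of (1) gives $\beta\approx0.16$ for $\nu=\frac12$ and $\beta\approx0.475$ for $\nu=\frac32$.

The last case is that of [1, Fig. 4]. The target there is a nonconstant sum of univariate functions, so Proposition 4 shows that (13) holds with $\tau(f)>0$. For illustration, fitting consecutive pairs of the four plotted values gives $\tau\approx0.486$, $0.506$, and $0.509$.

For $k(x,y)=e^{-\kappa|x-y|}$, the number $\|1\|_A^2$ is the magnitude of the metric space $\kappa A$ [15]. Theorem 1 therefore also gives
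$$\operatorname{Mag}(\kappa X_h)=\operatorname{Mag}\big(\kappa(1-2\beta h)Q\big)+O(h^{1+\gamma}).$$
For $n\ge2$, Proposition 4 shows that the grid approximates the magnitude of the cube at exactly first order.

### B. Failure at the borderline exponent

The original exponent $2+2^{-p}$ need not give an upper bound, even on arbitrarily fine grids. Let $n=1$ and $w=(\kappa^2+\xi^2)^{-2}$ with $\kappa>\sqrt3$. Take
$$f=K\big(\delta_0'+\delta_1'+c(\delta_0-\delta_1)\big).$$
This function is smooth on $Q$ and odd about $\frac12$, so its grid means vanish. By (2), the gap $\|f\|_Q^2-\|f\|_{X_h}^2$ is the maximum of
$$\frac{(u'(0)+u'(1))^2}{\int_{\mathbb R}(u''^2+2\kappa^2u'^2+\kappa^4u^2)}$$
over nonzero $u$ vanishing on $X_h$. By symmetry, we may take both slopes equal to one.

Each exterior half-line has minimal energy $2\kappa$, attained on the left by $xe^{\kappa x}$. Inside $Q$, the lower-order terms are $O(h^2)\int u''^2$ by Rolle's theorem. The cubic spline minimizing $\int_0^1u''^2$ has nodal slopes satisfying $m_{j-1}+4m_j+m_{j+1}=0$. Its energy is
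$$\frac4h\sum_j(m_j^2+m_jm_{j+1}+m_{j+1}^2)=\frac{4\sqrt3}h+O(h).$$
Hence the gap is $\frac h{\sqrt3}\big(1-\frac{\kappa h}{\sqrt3}+O(h^2)\big)$. With $x_p=(1+2^p)^{-1}$, this gives
$$\log\frac{\|f\|_{X_h}}{\|f\|_Q}=-\tau(f)x_p-\tau_2x_p^2+O(x_p^3),\qquad\tau_2=\frac{1-\kappa/\sqrt3}{2\sqrt3\,\|f\|_Q^2}+\frac1{12\|f\|_Q^4}.$$

The exponent $2+2^{-p}$ extrapolates this logarithm linearly in $x_p$, so
$$\log\frac{\Gamma_p(f;2+2^{-p},0)}{\|f\|_Q}=\tau_2x_px_{p+1}+O(x_p^3).$$
For large $c$, we have $\tau_2<0$. The extrapolation then underestimates the norm for every large $p$. For each such $p$, it still does so with a sufficiently small offset.

## VII. Conclusion

To first order, a uniform grid measures the Matérn norm of a smooth function on a cube whose faces have moved inward by $\beta$ grid spacings. This accounts for the extrapolation law of ALKIA-X and identifies its rate parameter. It also shows that the exponent two separates eventual underestimates from eventual upper bounds.

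We have not determined the best remainder exponent $\gamma$ or a numerical value of $p_0$. The results also require smoothness, so for MPC laws they apply only on sub-domains free of kinks.

## Appendix A. Proof of Lemma 1

Assumption 1 gives
$$|w(\xi)-w(\tilde\xi)|\lesssim\langle\xi-\tilde\xi\rangle^{2s+2}\langle\tilde\xi\rangle^{-2s-1}.$$
The commutator has Fourier kernel $(2\pi)^{-n}\hat\chi(\xi-\tilde\xi)(w(\xi)-w(\tilde\xi))$. Peetre's and Young's inequalities prove the first claim. They also prove the second, since Peetre's inequality holds for $(h^{-2}+|\xi|^2)^{1/2}$ uniformly in $h\le1$.

For the third claim, the distance is the supremum of $|\langle\mu,u\rangle|$ over $u$ with $\|u\|_k\le1$ and $u|_A=0$. We use the following sampling inequality [16]. If $s>n/2$ and $u\in H^s(Q)$ vanishes on a finite set of sufficiently small fill distance $h'$ in $Q$, then
$$\|u\|_{L^2(Q)}\lesssim(h')^s\|u\|_{H^s(Q)}.$$
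Both choices of $A$ contain such a set with $h'\lesssim h$.

Extend $u|_Q$ to $\tilde u$ by an operator bounded on both $L^2$ and $H^s$. Then $\int(h^{-2}+|\xi|^2)^s|\hat{\tilde u}|^2\lesssim1$. Since $\mu\in V(Q)$, we obtain $|\langle\mu,u\rangle|=|\langle\mu,\tilde u\rangle|\lesssim[\mu]_h$. ∎

## Appendix B. Proof of Lemma 2

*Part I: Factorization.* Near zero,
$$\rho(\theta)=\Big(\frac{2\sin(\theta/2)}\theta\Big)^{2s}\big(1+|\theta|^{2s}Z_0(\theta)\big)$$
with $Z_0$ smooth. As $2s>1$, the function $\rho$ is positive and even, has a Hölder continuous derivative, and satisfies $\rho(0)=1$. Conjugation preserves Hölder classes by Privalov's theorem. This gives the stated properties of $\rho_+$.

Since $\log\rho(t)=O(|t|^{\min\{2,2s\}})$, we may differentiate the defining integral and let $y\uparrow1$ by dominated convergence. The result is
$$\rho_+'(1)=-\frac1{4\pi}\int_0^\pi\frac{\log\rho(t)}{\sin^2(t/2)}\,dt .$$
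Consequently, $\Omega(\theta)=a(\theta)/(i\theta)^{s-1}$ is holomorphic in the lower half-plane and $C^1$ up to the real axis near zero. There it satisfies
$$\Omega(\theta)=1-i\beta\theta+o(|\theta|). \tag{15}$$

*Part II: The norm of $q$.* For $A=Q_h$,
$$\|q\|_\sharp^2=\frac1{2\pi}\int_{\mathbb R}\frac{|1-e^{-i\theta}|^2}{\theta^2}\,d\theta=1.$$

For $A=X_h$, omit the set $\{m=0,\ |\theta|<t\}$ and expand the square. Periodize the terms containing $|a|^2$, using $Z|a|^2=|1-e^{i\theta}|^{-2}$ and the local integrability of $|a|^2$. We obtain
$$2\pi\|q\|_\sharp^2=\lim_{t\downarrow0}\Big(\cot\frac t2+\frac2t-2\operatorname{Re}\int_{|\theta|>t}\frac{\Omega(\theta)}{\theta^2}\,d\theta\Big).$$

Close the last contour in the lower half-plane, using rectangles with vertical sides at odd multiples of $\pi$. The integrand is $O(|\theta|^{-s-1})$ on the added sides, and its singularities at $2\pi\mathbb Z\setminus\{0\}$ are integrable.

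By (15), the integral over the lower semicircle from $-t$ to $t$ is $-2/t+\pi\beta+o(1)$. The real integral therefore equals $2/t-\pi\beta+o(1)$, and $\|q\|_\sharp^2=\beta$.

Finally, $q\ne0$ for $n\ge2$, because of the terms with $m\ne0$. For $n=1$, $q=0$ forces $(i\theta)^{s-1}$ to be periodic, so $s=1$. In that case $\rho\equiv1$ and $\beta=0$. ∎

## Appendix C. Proof of Lemma 3

*Part I: An envelope.* Let $d=\operatorname{dist}(\theta,2\pi\mathbb Z)$, so that $d\le z$. Put
$$E_m(\theta)=\begin{cases}|\theta|^s,&m=0,\ |\theta|\le\pi,\\ d^{s-1}+1_{m=0}|\theta|^{s-1},&\text{otherwise.}\end{cases}$$
For both choices of $A$, we have $|D_m|+d|D_m'|\lesssim E_m$. In the lattice case near the origin, this follows from $D_0=(i\theta)^{s-1}(1-\Omega)$ and Appendix B.

Sum $z^{-2s}E_m^2$ over $m$ and over all $2\pi$-translates of $\theta$. Since $2s>n$, the sum is $O(1+d^{2s-2})$, which is $O(d^{2\eta-1})$. Therefore
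$$\big\|z^{-s}E\min\{1,t/d\}\big\|_\sharp\lesssim t^\eta\qquad(0<t\le1). \tag{16}$$

*Part II: The weights.* We have $|h\langle\xi\rangle-z|\le2\sqrt h$ and $h\langle\xi\rangle\ge z/2$. Assumption 1 gives
$$\min\{1,z/\sqrt h\}^s\lesssim J\lesssim1,\qquad|J-1|\lesssim\min\{1,\sqrt h/z\}.$$
From the definition of $Y$,
$$|Y|\lesssim\min\{1,d/\sqrt h\}^{s+1},\qquad|Y-1|\lesssim\min\{1,\sqrt h/d\}.$$
Together these imply
$$|J-1|+|Y/J-1|+\langle\xi\rangle^{-1}\lesssim\min\{1,\sqrt h/d\}.$$
By (16), the product of $q$ with each term on the left has norm $O(h^{\eta/2})$.

*Part III: The cutoff.* It remains to estimate $Jz^{-s}(\tilde D-D)$. We claim that
$$\big\|Jz^{-s}\big(D(\cdot-ht)-D\big)\big\|_\sharp\lesssim h^\eta\langle t\rangle^{s+1}. \tag{17}$$
Put $t_0=h|t|$. If $t_0>\frac12$, Peetre's inequality for $Jz^{-s}=h^{-s}w^{1/2}$ bounds the left side by $O(\langle t\rangle^s)$. This is $O(h\langle t\rangle^{s+1})$.

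If $t_0\le\frac12$, split the domain into three regions.

- Where $d\ge2t_0$, the mean value theorem bounds the difference by $O(Et_0/d)$. By (16), this contributes $O(t_0^\eta)$.
- Where $m=0$ and $|\theta|<2t_0$, we have $Jz^{-s}\lesssim h^{-s}$, and both values of $D_0$ are $O(t_0^s)$. This contributes $O(|t|^st_0^{1/2})$.
- Where $|\theta-2\pi l|<2t_0$ and $(l,m)\ne0$, we have $Jz^{-s}\lesssim|(l,m)|^{-s}$. The square of either value of $D_m$ has integral $O(t_0^{2s-1}+1_{m=0}|l|^{2s-2}t_0)$. After summation over $(l,m)$, this contributes $O(t_0^\eta)$.

This proves (17). Since $\frac1{2\pi}\int\hat\psi_\ell=1$, Minkowski's inequality gives $\|Jz^{-s}(\tilde D-D)\|_\sharp\lesssim\ell^{-s-1}h^\eta$. ∎
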